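\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}

\title{Exponential Ill-Conditioning of Multivariate Vandermonde with Arnoldi
in Convex Domains Other than Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate Vandermonde with Arnoldi (V+A) method fits a polynomial by means of an orthonormal matrix, and evaluates the fit by solving a triangular system. In this paper, we ask on which domains that triangular system is well-conditioned. For the standard orderings of the total degree and maximum degree spaces, we prove that its condition number, maximized over the evaluation point, grows exponentially with the degree $n$ on \emph{every} convex body in $\R^d$, $d\ge2$, that is not an axis-parallel box. This holds for all sample points and weights. On boxes with admissible tensor grids the growth is polynomial. For the maximum degree space and admissible sample points in a planar convex body, the condition number agrees up to polynomial factors with that of the Legendre basis of the bounding box. For the total degree space and the uniform measure, the exact exponential rates are $(1+\sqrt2)^n$ on the ball and $(3+2\sqrt2)^n$ on the simplex. In the standard worst-case model of rounding, V+A with admissible sample points needs a number of digits at least proportional to $n$ on every convex body other than an axis-parallel box. We also prove exponential growth for the multivariate Stieltjes process of Austin et al.\ on convex bodies other than parallelotopes, and for the block three-term recurrence on the disk.
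\end{abstract}

\section{Introduction and Overview of the Paper}

Least-squares polynomial approximation on an irregular domain $\Omega\subset\R^d$ requires a basis. Monomials are exponentially ill-conditioned, and so are the orthogonal polynomials of a box that properly contains $\Omega$. The V+A method \cite{BNT,Hok} generates a basis that is orthonormal on the sample points, by repeatedly multiplying by a coordinate and orthogonalizing. Zhu and Nakatsukasa \cite{ZN} applied it to convex bodies and their finite unions. They bounded the number of sample points needed for near-optimal approximation, and reported accurate results in experiments where monomials fail.

An orthonormal least-squares matrix accounts for only one stage of the method. The basis is stored as a recurrence, and evaluating the approximant at a point $y$ amounts to solving a triangular system with a matrix $R(y)$. We study the following question.
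\begin{quote}
\emph{On which domains is $\kappa=\max_{y\in\Omega}\|R(y)^{-1}\|_2$ bounded by a polynomial in the degree?}
\end{quote}

Our main result is that, among convex bodies, this can happen only on axis-parallel boxes. On any other convex body, $\kappa$ grows exponentially, whatever the sample points and weights. We prove this for both spaces of \cite{ZN}, in their standard orderings (Corollary \ref{cor:max} and Theorem \ref{thm:total}). On a box with an admissible tensor grid, $\kappa$ grows polynomially. Thus an arbitrarily small rotation of a square changes polynomial growth into exponential growth. Here \emph{admissible} means that the discrete norm controls the uniform norm of a polynomial up to a factor polynomial in the degree, as it does for the sample sets of \cite{ZN}.

The cause is easiest to see for the maximum degree space in the plane. Errors made in evaluating $p$ at $y$ are multiplied by divided differences of $p$ along the paths
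\[
(y_1,y_2)\longrightarrow(x_1,y_2)\longrightarrow(x_1,x_2),\qquad x\in\Omega .
\]
The corners $(x_1,y_2)$ fill the bounding box of $\Omega$. Although V+A never samples outside $\Omega$, its sensitivity is therefore equivalent to the size of $p$ on that box (Theorem \ref{thm:nested}). In the total degree space with general sample points, we use a different mechanism: the recurrence carries out Horner's rule on the highest-degree part of $p$.

These condition numbers are reflected in the standard model of floating-point arithmetic (Theorem \ref{thm:float}). For total degree on the disk, a single relative error $\delta$ can change the computed value of a polynomial bounded by $1$ by $|\delta|(2^{n/2}-2)/(4n)$, for any sample set (Theorem \ref{thm:single}). Our statements concern the worst case over polynomials and over the rounding errors that the model permits. The exact-arithmetic theory of \cite{ZN} is unaffected.

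Section \ref{sec:va} describes the recurrence and how errors pass through it. Section \ref{sec:cond} contains the bounds on $\kappa$, and Section \ref{sec:float} turns them into bounds on rounding errors. Section \ref{sec:other} examines three other recurrences for orthogonal polynomials.

\subsection{Related Work}

Exponential ill-conditioning of univariate Vandermonde matrices and of the monomial basis is classical \cite{Beck,Gau}; see \cite{SU} for recent sharp rates. Rounding errors in univariate V+A are analyzed in \cite{ZSL}, and stability of the underlying Lanczos process for regular measures is proved in \cite{CT}. The multivariate process goes back to Austin et al.\ \cite{Aus}. We study the version of Hokanson \cite{Hok}, which is the one used in \cite{ZZYW,ZN}. Barrio, Pe\~na and Sauer \cite{BPS} give upper bounds on rounding errors for multivariate three-term recurrences. Liu and Narayan \cite{LN} compute the matrices of such a recurrence and test its accuracy experimentally. We know of no earlier result that determines the conditioning of multivariate V+A from the shape of the domain.

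Several of our tools are standard. The adjoint of an evaluation recurrence is Clenshaw's algorithm, whose intermediate values in one variable are the coefficients of a divided difference; see \cite[Sec.~4]{NT}. Inscribed ellipses are the usual test curves for polynomials on convex bodies \cite{BLM}. The comparison of leading coefficients in Section \ref{sec:parents} is modeled on Zaharjuta's directional Chebyshev constants \cite{Zah}.

\section{Multivariate Vandermonde with Arnoldi}\label{sec:va}

Throughout, $d\ge2$, $n\ge1$, and $\Omega\subset[-1,1]^d$ is a convex body or a finite union of convex bodies. The letter $C$ denotes positive constants that depend only on $\Omega$. We work in a space $\PP=\operatorname{span}\{x^\alpha:\alpha\in\I\}$ of dimension $N=O(n^d)$, with one of the two ordered index sets of \cite{Hok}.
\begin{itemize}
\item \textbf{Total degree.} $\I=\{|\alpha|\le n\}$, where $|\alpha|=\sum_i\alpha_i$. We put $\alpha\prec\beta$ if $|\alpha|<|\beta|$, or if $|\alpha|=|\beta|$ and $\alpha_i>\beta_i$ at the first position where they differ.
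\item \textbf{Maximum degree.} $\I=\{0,\dots,n\}^d$. We put $\alpha\prec\beta$ if $\alpha_i<\beta_i$ at the last position where they differ. This is the lexicographic order of \cite{Hok}, with the coordinates numbered in reverse.
\end{itemize}
Both rules define translation-invariant total orders on $\mathbb{Z}^d$ in which the unit vectors satisfy $0\prec e_1\prec\dots\prec e_d$.

\subsection{The Fitting and Evaluation Stages}

V+A generates the basis function with index $\alpha\ne0$ from a \emph{parent} $\alpha^-$, namely the earliest index of the form $\alpha-e_r$. Hence $\alpha^-=\alpha-e_{r(\alpha)}$, where $r(\alpha)$ is the last position at which $\alpha$ is nonzero. The basis is defined by
\begin{equation}\label{eq:rec}
\phi_0=1,\qquad H_{\alpha\alpha}\phi_\alpha=x_{r(\alpha)}\phi_{\alpha^-}-\sum_{\beta\prec\alpha}H_{\beta\alpha}\phi_\beta ,
\end{equation}
where $H$ is upper triangular with positive diagonal and $H_{00}=1$. If $\beta\in\I$ and $\beta\preceq\alpha^-$, then $\beta+e_{r(\alpha)}\in\I$. By induction, for \emph{any} such $H$, the polynomial $\phi_\alpha$ belongs to $\PP$ and has leading term $x^\alpha/t_\alpha$ with respect to $\prec$, where
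\[
t_0=1,\qquad t_\alpha=H_{\alpha\alpha}t_{\alpha^-}.
\]

The \emph{fitting stage} \cite[Alg.~3]{ZN} chooses $H$ by two passes of classical Gram--Schmidt followed by normalization. It then solves a least-squares problem for the coefficients $\mathbf c$ of the approximant $p=\sum c_\alpha\phi_\alpha$. In exact arithmetic the $\phi_\alpha$ are orthonormal for the uniform probability measure on the $M$ sample points $X$. We allow any probability measure $\mu$ on $\Omega$ whose inner product is definite on $\PP$, which covers weighted sampling. Unless we say otherwise, $H$ is the matrix that makes the basis orthonormal in $L^2(\mu)$.

The \emph{evaluation stage} \cite[Alg.~4]{ZN} runs \eqref{eq:rec} at a point $y$ to obtain $\mathbf u=(\phi_\alpha(y))_\alpha$, and returns $\mathbf u^T\mathbf c$. This is forward substitution in the system
\[
\mathbf u^TR(y)=(1,0,\dots,0),\qquad
R(y)_{\beta\alpha}=\begin{cases}H_{\beta\alpha}-y_{r(\alpha)}&\text{if }\beta=\alpha^-,\\ H_{\beta\alpha}&\text{otherwise.}\end{cases}
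\]
The columns of $H$ have norm at most $1$, so $1\le\|R(y)\|_2\le2\sqrt N$ on $\Omega$. We therefore call
\[
\kappa=\max_{y\in\Omega}\|R(y)^{-1}\|_2
\]
the \emph{condition number of V+A}.

\begin{remark}\textbf{(Norms and Notation)}
We write $\|\cdot\|_K$ for the supremum norm on a set $K$, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $T_n$ for the Chebyshev polynomial. Set
\[
L=\max_{0\ne p\in\PP}\frac{\|p\|_\Omega}{\|p\|_\mu}=\max_{y\in\Omega}\Big(\sum_\alpha\phi_\alpha(y)^2\Big)^{1/2}.
\]
The first row of $R(y)^{-1}$ is $(\phi_\alpha(y))_\alpha$, so
\begin{equation}\label{eq:kL}
\kappa\ge L\ge1 .
\end{equation}
A sequence of sample sets or measures is \emph{admissible} if $L$ is bounded by a polynomial in $n$. The sets in \cite[Sec.~4.2]{ZN} have polynomial size and satisfy $\|p\|_\Omega\le2\|p\|_X$ (with high probability, if random). They are admissible, since $L\le2\sqrt M$.
\end{remark}

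\subsection{Propagation of Errors}

For $p=\sum c_\alpha\phi_\alpha$, define the \emph{sensitivity vector} $\mathbf g(y)=R(y)^{-1}\mathbf c$. Its entries $g_\alpha$ are polynomials in $y$, and $g_0=p$. Suppose that an error $\eta_\alpha$ is added to the right side of \eqref{eq:rec} at each step $\alpha\neq0$, and put $\eta_0=0$. The computed vector satisfies $\tilde{\mathbf u}^TR(y)=(1,0,\dots,0)+\boldsymbol\eta^T$, so
\begin{equation}\label{eq:err}
\tilde{\mathbf u}^T\mathbf c-p(y)=\sum_{\alpha\ne0}\eta_\alpha\,g_\alpha(y).
\end{equation}

\begin{lemma}\textbf{(Division Identity)}\label{lem:div}
For any $H$ and any $x,y\in\R^d$,
\begin{equation}\label{eq:div}
p(x)-p(y)=\sum_{r=1}^d(x_r-y_r)G_r(x),\qquad G_r=\sum_{\alpha\ne0,\ r(\alpha)=r}g_\alpha(y)\,\phi_{\alpha^-}.
\end{equation}
If the basis is orthonormal, then $\|\mathbf g(y)\|_2^2=p(y)^2+\sum_r\|G_r\|_\mu^2$.
\end{lemma}

\begin{proof}
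By \eqref{eq:rec}, the row vector $(\phi_\beta(x))_\beta\,R(y)$ has first entry $1$, and its entry $\alpha\ne0$ is $(x_{r(\alpha)}-y_{r(\alpha)})\phi_{\alpha^-}(x)$. Multiplying by $\mathbf g(y)$ gives \eqref{eq:div}. The last claim holds because $\alpha\mapsto\alpha^-$ is injective when $r(\alpha)$ is fixed.
\end{proof}

\subsection{Two Polynomial Inequalities}

\begin{lemma}\textbf{(Consequences of the Markov Inequality)}\label{lem:markov}
Let $q$ have total degree at most $k$, where $k\ge1$. Then $|q|\ge\frac12\|q\|_\Omega$ on some axis-parallel cube of side $1/(Ck^2)$ in $\Omega$. Moreover, $\|q\|_\Omega\le Ck^2\|(x_r-t)q\|_\Omega$ for all $r$ and all $t\in\R$.
\end{lemma}

\begin{proof}
Let $|q|$ attain its maximum at a point $z$ of one of the convex bodies $K$ that make up $\Omega$. For $x\in K$, Markov's inequality on $[0,1]$ bounds the derivative of $s\mapsto q(z+s(x-z))$ by $2k^2\|q\|_\Omega$. Hence $|q|\ge\frac12\|q\|_\Omega$ on $z+(K-z)/(4k^2)$, which contains a cube of the required size. At some point of this cube, $|x_r-t|$ is at least half the side.
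\end{proof}

In particular, the uniform measure on $\Omega$ is admissible, with $L\le Cn^d$.

\begin{lemma}\textbf{(Ellipses and Chords)}\label{lem:ellipse}
Let $q$ have total degree at most $k$, and let $\hat q$ be its homogeneous part of degree $k$. If $v\in\mathbb C^d$ and $\Omega$ contains a translate of the curve $\{\operatorname{Re}(e^{i\theta}v):\theta\in\R\}$, then $\|q\|_\Omega\ge2^{-k}|\hat q(v)|$. If $\Omega$ is convex and $\xi\in\Omega-\Omega$, then $\|q\|_\Omega\ge4^{-k}|\hat q(\xi)|$.
\end{lemma}

\begin{proof}
On the curve, $q$ is a trigonometric polynomial in which $e^{ik\theta}$ has coefficient $\hat q(v/2)$. For the second claim take $v=\xi/2$.
\end{proof}

\section{Conditioning of Multivariate V+A}\label{sec:cond}

\textbf{The classification of convex domains is proved in two parts.}
\begin{enumerate}
\item For a class of bases that includes every maximum degree basis, we compute the $G_r$ explicitly. This gives upper and lower bounds on $\kappa$ that match up to polynomial factors for admissible measures (Section \ref{sec:nested}).
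\item For total degree and arbitrary $\mu$, we compute the highest-degree parts of certain entries of $\mathbf g$. This gives an exponential lower bound in terms of the widths of $\Omega$ (Section \ref{sec:total}).
\end{enumerate}

\subsection{Nested Bases and the Bounding Box}\label{sec:nested}

\begin{definition}
The basis is \emph{nested} if, for every $r$, the polynomial $\phi_\alpha$ depends only on $x_1,\dots,x_r$ whenever $\alpha_{r+1}=\dots=\alpha_d=0$. The \emph{staircase hull} of $\Omega$ and its growth factor are
\[
S=\{(x_1,\dots,x_r,y_{r+1},\dots,y_d):x,y\in\Omega,\ 0\le r\le d\},\qquad
\Gamma_n=\max_{0\ne p\in\PP}\frac{\|p\|_S}{\|p\|_\Omega}.
\]
\end{definition}

For a planar convex body, $S$ is the smallest axis-parallel box containing $\Omega$.

\begin{lemma}\label{lem:nested}
The maximum degree basis is nested for any $H$. The orthonormal total degree basis is nested if $\mu$ is a product measure, or the uniform measure on the unit ball or on the simplex $\{x\ge0,\ \sum x_i\le1\}$. The same holds for any measure that shares its moments up to degree $2n$ with one of these.
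\end{lemma}

\begin{proof}
Let $\alpha$ vanish beyond position $r$. In the maximum degree order, so does every $\beta\preceq\alpha$ in $\I$. This proves the first claim.

For total degree, split $x=(x',x'')$ and $\beta=(\beta',\beta'')$ after position $r$. Let $\mathbb E$ be conditional expectation given $x'$, which is an orthogonal projection in $L^2(\mu)$. In the three cases, $\mathbb E x^\beta$ is a constant multiple of
\[
x'^{\beta'},\qquad x'^{\beta'}(1-\|x'\|_2^2)^{|\beta''|/2},\qquad x'^{\beta'}(1-x_1-\dots-x_r)^{|\beta''|},
\]
respectively. For the ball the constant is zero when $|\beta''|$ is odd. Every monomial that occurs has exponent $\preceq\beta$. Thus $\mathbb E$ preserves $V=\operatorname{span}\{x^\beta:\beta\prec\alpha\}$, and hence also $V^\perp$. Since $\mathbb Ex^\alpha=x^\alpha$, we get $\phi_\alpha-\mathbb E\phi_\alpha\in V\cap V^\perp=\{0\}$. Finally, the basis is determined by the moments up to degree $2n$.
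\end{proof}

\begin{theorem}\textbf{(Two-Sided Bound for Nested Bases)}\label{thm:nested}
If the orthonormal basis is nested, then every $p\in\PP$ satisfies
\[
\frac{\|p\|_S}{CL}\le\max_{y\in\Omega}\|\mathbf g(y)\|_2\le Cn^2\|p\|_S .
\]
Consequently $\Gamma_n/(CL)\le\kappa\le Cn^2L\,\Gamma_n$.
\end{theorem}

\begin{proof}
By nestedness, $G_s$ depends only on $x_1,\dots,x_s$. Substituting $z^{(r)}=(x_1,\dots,x_r,y_{r+1},\dots,y_d)$ for $x$ in \eqref{eq:div} gives
\begin{equation}\label{eq:stair}
p(z^{(r)})=p(y)+\sum_{s\le r}(x_s-y_s)G_s(x).
\end{equation}
For $x,y\in\Omega$, Lemma \ref{lem:div} bounds the right side in modulus by $(1+2dL)\|\mathbf g(y)\|_2$. This is the lower bound. Subtracting consecutive instances of \eqref{eq:stair} gives
\begin{equation}\label{eq:dd}
(x_r-y_r)G_r(x)=p(z^{(r)})-p(z^{(r-1)}).
\end{equation}
The right side has modulus at most $2\|p\|_S$. Lemma \ref{lem:markov} with $k=dn$ yields $\|G_r\|_\mu\le\|G_r\|_\Omega\le Cn^2\|p\|_S$, and Lemma \ref{lem:div} gives the upper bound. The bounds on $\kappa$ follow from $\|\mathbf c\|_2=\|p\|_\mu$ and $\|p\|_\mu\le\|p\|_\Omega\le L\|p\|_\mu$.
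\end{proof}

\begin{corollary}\textbf{(Maximum Degree and Product Domains)}\label{cor:max}
If $\Omega$ is not a Cartesian product of subsets of $\R$, there is $\sigma=\sigma(\Omega)>1$ such that $\kappa\ge\sigma^n/C$ in the maximum degree space, for every $\mu$. If $\Omega$ is such a product, then $\kappa\le Cn^2L$. This upper bound holds for every $\mu$ in the maximum degree space, and for product measures in the total degree space.
\end{corollary}

\begin{proof}
The equality $S=\Omega$ says that $\Omega$ splits as a product after every coordinate, that is, $\Omega$ is a Cartesian product. In that case $\Gamma_n=1$. Otherwise take $z\in S\setminus\Omega$. The quadratic $1-\|x-z\|_2^2/(4d)$ equals $1$ at $z$, and its norm on $\Omega$ is less than $1$. Its $\lfloor n/2\rfloor$th power shows that $\Gamma_n$ grows exponentially. By \eqref{eq:kL} and Theorem \ref{thm:nested}, $\kappa^2\ge\kappa L\ge\Gamma_n/C$.
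\end{proof}

\begin{corollary}\textbf{(Equivalence with the Bounding Box Basis)}\label{cor:box}
Let $\Omega\subset\R^2$ be convex, and let the basis be nested. Let $A$ be the least-squares matrix for $\PP$ in the orthonormal tensor Legendre basis of the bounding box $S$. Then $\kappa$ and the condition number of $A$ agree up to factors polynomial in $n$ and $L$.
\end{corollary}

\begin{proof}
The extreme singular values of $A$ are the extreme values of $\|p\|_\mu/\|p\|_{L^2(S)}$, where $S$ carries normalized area. Lemma \ref{lem:markov}, applied to $S$, gives $\|p\|_{L^2(S)}\le\|p\|_S\le Cn^2\|p\|_{L^2(S)}$. Thus $1\le\sigma_{\max}(A)\le Cn^2$ and $\Gamma_n/(Cn^2)\le1/\sigma_{\min}(A)\le L\Gamma_n$. Now apply Theorem \ref{thm:nested}.
\end{proof}

\begin{example}\textbf{(Exact Rates on the Ball and the Simplex)}\label{ex:rates}
Take the total degree space with the uniform measure, or with a positive cubature rule for it of degree $2n$ with nodes in $\Omega$. For the ball, points of $S$ have norm at most $\sqrt2$. For the simplex, they have nonnegative coordinates with sum at most $2$. The extremal property of $T_n$, applied on lines through the origin, bounds $\Gamma_n$ by $T_n(\sqrt2)$ and $T_n(3)$, respectively. These values are attained at $(1,1,0,\dots,0)$ by $T_n((x_1+x_2)/\sqrt2)$ and $T_n(2x_1+2x_2-1)$. Hence, in every dimension $d\ge2$ and up to factors polynomial in $n$,
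\[
\kappa\approx(1+\sqrt2)^n\ \text{ on the ball},\qquad
\kappa\approx(3+2\sqrt2)^n\ \text{ on the simplex}.
\]
These are also the rates of the univariate monomial basis on $[-1,1]$ and on $[0,1]$ \cite{Gau}.
\end{example}

\subsection{Total Degree with Arbitrary Sample Points}\label{sec:total}

For equispaced or random points in $\Omega$, the total degree basis need not be nested. The following formula holds regardless, and involves only the diagonal of $H$.

\begin{lemma}\textbf{(Horner's Rule inside V+A)}\label{lem:horner}
Consider the total degree space with any $H$. Fix $r<d$, and abbreviate $t_k=t_{ke_r}$ and $g_k=g_{ke_r}$. Let $p\in\PP$ depend only on $x_r,\dots,x_d$, and write its homogeneous part of degree $n$ as $\sum_{j=0}^nx_r^jP_j(x_{r+1},\dots,x_d)$. Then $\deg g_\alpha\le n-|\alpha|$ for all $\alpha$. For $1\le k\le n$, the part of $g_k$ of degree $n-k$ is
\begin{equation}\label{eq:horner}
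\hat g_k(y)=t_{k-1}\sum_{j=k}^ny_r^{j-k}P_j(y_{r+1},\dots,y_d).
\end{equation}
\end{lemma}

\begin{proof}
Row $\beta$ of $R(y)\mathbf g=\mathbf c$ reads
\[
\sum_{\alpha\succeq\beta}H_{\beta\alpha}g_\alpha=c_\beta+\sum_{\alpha^-=\beta}y_{r(\alpha)}g_\alpha .
\]
Downward induction gives $\deg g_\beta\le n-|\beta|$. Let $\hat g_\beta$ be the part of that degree. It is constant if $|\beta|=n$. For $|\beta|<n$,
\begin{equation}\label{eq:top}
H_{\beta\beta}\hat g_\beta+\sum_{\alpha\succ\beta,\ |\alpha|=|\beta|}H_{\beta\alpha}\hat g_\alpha=\sum_{\alpha^-=\beta}y_{r(\alpha)}\hat g_\alpha .
\end{equation}
Let $J$ be the set of $\beta\in\I$ with $\beta_1=\dots=\beta_{r-1}=0$ and $\beta_r<|\beta|$. Suppose that $\beta\in J$. A later index $\alpha$ of the same degree also vanishes before position $r$ and has $\alpha_r\le\beta_r$, so it lies in $J$. Every child $\alpha$ of $\beta$ has $r(\alpha)\ge r(\beta)>r$, so it lies in $J$ too. By downward induction in \eqref{eq:top}, $\hat g_\beta$ depends only on $y_{r+1},\dots,y_d$ for all $\beta\in J$.

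Now let $\beta=ke_r$ with $k\ge1$. All later indices of the same degree lie in $J$, as do all children except $(k+1)e_r$. Divide \eqref{eq:top} by $t_k$ and set $\hat g_{n+1}=0$. We obtain
\[
\hat g_k/t_{k-1}=y_r\,\hat g_{k+1}/t_k+F_k(y_{r+1},\dots,y_d),\qquad1\le k\le n,
\]
for some polynomials $F_k$. Hence $\hat g_k=t_{k-1}\sum_{j\ge k}y_r^{j-k}F_j$.

Finally, \eqref{eq:top} with $\beta=0$ and $g_0=p$ gives $\sum_jy_r^jP_j=\sum_sy_s\hat g_{e_s}$. Put $y_1=\dots=y_{r-1}=0$. The terms with $s>r$ do not involve $y_r$, so comparing positive powers of $y_r$ gives $F_j=P_j$.
\end{proof}

Let $w(a)=\max\{a\cdot\xi:\xi\in\Omega-\Omega\}$ be the width of $\Omega$ for the linear form $a\cdot x$. For $a\ne0$, rescale this form to an affine function $z_a$ with minimum $-1$ and maximum $1$ on $\Omega$. We use the test polynomial
\begin{equation}\label{eq:test}
p_a=T_n(z_a),\qquad\|p_a\|_\Omega=1,\qquad\hat p_a(x)=\tfrac12\big(4\,a\cdot x/w(a)\big)^n .
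\end{equation}
For convex $\Omega$, define
\[
\ell_r=\max\{\xi_r:\xi\in\Omega-\Omega,\ \xi_1=\dots=\xi_{r-1}=0\}\in(0,2],\qquad
\lambda=\max_{r<d}\ \max_a\ \frac{|a_r|\ell_r+w(a_{>r})}{w(a)} .
\]
The inner maximum is over nonzero $a$ with $a_1=\dots=a_{r-1}=0$, and $a_{>r}=a-a_re_r$. Taking $a=e_d$ shows that $\lambda\ge1$.

\begin{theorem}\textbf{(Total Degree on Convex Bodies)}\label{thm:total}
Let $\Omega$ be a convex body. In the total degree space, for every $\mu$,
\[
\kappa\ge\frac{\lambda^n}{4(n+1)L}\qquad\text{and}\qquad\kappa\ge\frac{\lambda^{n/2}}{2\sqrt{n+1}} .
\]
Moreover, $\lambda>1$ unless $\Omega$ is an axis-parallel box.
\end{theorem}

\begin{proof}
Let $r$ and $a$ attain $\lambda$, and apply Lemma \ref{lem:horner} to $p=p_a$. Put $\gamma=\max_\alpha\|g_\alpha\|_\Omega$.

We first bound $t_k$. Apart from $x_r^k/t_k$, each term of degree $k$ in $\phi_{ke_r}$ involves one of $x_1,\dots,x_{r-1}$. These terms vanish at a vector $\xi$ attaining $\ell_r$. Since $\|\phi_{ke_r}\|_\mu=1$, Lemma \ref{lem:ellipse} gives $1/t_k\le L(4/\ell_r)^k$.

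Next, with $t_{-1}=1$ and $g_{n+1}=0$, set
\[
f_k=g_k/t_{k-1}-y_r\,g_{k+1}/t_k,\qquad0\le k\le n .
\]
Then $\|f_k\|_\Omega\le2\gamma L(4/\ell_r)^k$. By \eqref{eq:horner} and $g_0=p$, the polynomial $f_k$ has degree at most $n-k$, and its part of that degree is
\[
P_k=\frac12\Big(\frac4{w(a)}\Big)^n\binom nk a_r^k\,(a_{>r}\cdot y)^{n-k}.
\]
Applying Lemma \ref{lem:ellipse} with a vector $\xi$ attaining $w(a_{>r})$, we find
\[
4\gamma L\ge w(a)^{-n}\binom nk(|a_r|\ell_r)^k\,w(a_{>r})^{n-k}.
\]
Summing over $k$ yields
\begin{equation}\label{eq:gamma}
\max_\alpha\|g_\alpha\|_\Omega\ge\frac{\lambda^n}{4(n+1)L}.
\end{equation}
So far we have used only $\|\phi_\alpha\|_\mu=1$, and not orthogonality. For the orthonormal basis, $\|\mathbf c\|_2\le1$, so $\gamma\le\kappa$. This gives the first bound, and multiplying it by \eqref{eq:kL} gives the second.

Suppose now that $\lambda=1$. Let $I_r$ be the projection of $\Omega$ on coordinate $r$, and $\Omega^{(r)}$ its projection on coordinates $r,\dots,d$. Assume that $\Omega=I_1\times\dots\times I_{r-1}\times\Omega^{(r)}$ for some $r<d$, as is trivially true for $r=1$. Then $\ell_r$ is the length of $I_r$. The numerator in the definition of $\lambda$ is therefore the width of $I_r\times\Omega^{(r+1)}$. This convex body contains $\Omega^{(r)}$ and, since $\lambda=1$, is no wider in any direction. The two bodies thus have the same support function and coincide. By induction, $\Omega$ is a box.
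\end{proof}

\begin{example}\textbf{(Values of $\lambda$)}
Taking $r=1$ and $a=e_1+e_2$ gives $\lambda\ge\sqrt2$ on the ball and $\lambda\ge2$ on the simplex. For a square rotated by an angle $\theta$, taking $a$ normal to a side gives $\lambda\ge1+|\sin2\theta|$.
\end{example}

\section{Rounding Errors in Multivariate V+A}\label{sec:float}

Ill-conditioned triangular systems are sometimes solved accurately, because rounding errors are relative to the numbers being computed. We show that this does not protect V+A. We use the standard model \cite[Sec.~2.2]{Hig}, in which the result of each operation may be multiplied by any factor $1+\delta$ with $|\delta|\le\epsilon$.

\subsection{A Lower Bound on the Precision}

\begin{theorem}\label{thm:float}
Let $\mu$ be uniform on a sample set $X$. For total degree, assume that $\Omega$ is convex and put $\Lambda=\lambda^n$. For maximum degree, put $\Lambda=\Gamma_n$. Suppose that $\Lambda>4NL$. Then there is $p\in\PP$ with $\|p\|_\Omega=1$ and the following property. For every $\epsilon\in(0,1)$, some execution of the two stages that the model permits, with data $p|_X$, returns at some $y\in\Omega$ a value that differs from $p(y)$ by at least
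\[
\frac{\epsilon^2\Lambda}{Cn^{4d+2}L^2}.
\]
\end{theorem}

In particular, take admissible sample sets in a convex body other than an axis-parallel box. To guarantee even an error of at most $1$ in this model, one needs $\log(1/\epsilon)\ge n/C-O(\log n)$.

\begin{proof}
Errors in the fitting stage will keep the basis functions away from zero on a grid. One error in the evaluation stage will then be amplified.

Let $h=1/(Cn^2)$ be the side length in Lemma \ref{lem:markov} for degree $dn$, and let $Y=\Omega\cap h(\mathbb Z+\frac12)^d$. Then $|Y|\le Cn^{2d}$, the set $Y$ meets every axis-parallel cube of side $h$ in $\Omega$, and all coordinates of points of $Y$ have modulus at least $h/2$.

Perform the fitting stage exactly, except for the inner product with the constant column in each second Gram--Schmidt pass. The erroneous coefficient is both subtracted and stored. Thus the columns remain the values of the polynomials $\phi_\alpha$ defined by \eqref{eq:rec} with the computed $H$, and $\|\phi_\alpha\|_\mu=1$.

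Let $q\in\PP$ be the nonzero polynomial that enters a second pass. Since $\int|q|\,d\mu\ge\|q\|_\mu/L$, relative errors in the $M$ products can change $\langle q,1\rangle_\mu$ by any amount in $[-s,s]$, where $s=\epsilon\|q\|_\mu/L$. This shifts the result of the pass by a constant. The shifts that leave the result smaller than $s/(2|Y|)$ in modulus somewhere on $Y$ have total length at most $s$. Choose any other shift. The earlier columns have unit norm, so the result has norm at most $(N+1)\|q\|_\mu$. After normalization,
\begin{equation}\label{eq:away}
|\phi_\alpha(y)|\ge\frac{\epsilon}{2|Y|(N+1)L}\qquad(y\in Y,\ \alpha\in\I).
\end{equation}

For total degree let $p=p_a$, as in Theorem \ref{thm:total}. For maximum degree let $p$ attain $\Gamma_n$. Solving the least-squares problem exactly returns the coefficients of $p$ in the computed basis. We claim that
\[
\max_\alpha\|g_\alpha\|_\Omega\ge\Lambda/(4NL),\qquad\deg g_\alpha\le dn .
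\]
For total degree this follows from \eqref{eq:gamma} and Lemma \ref{lem:horner}. For maximum degree the computed basis is still nested. Then \eqref{eq:stair} gives $\Gamma_n\le2NL\max_\alpha\|g_\alpha\|_\Omega$, and \eqref{eq:dd} gives the degree bound.

Since $\|g_0\|_\Omega=1$, the maximum is attained at some $\alpha\ne0$. By Lemma \ref{lem:markov}, there is $y\in Y$ with $|g_\alpha(y)|\ge\Lambda/(8NL)$. Evaluate at $y$ exactly, except for a relative error $\epsilon$ in the product $y_{r(\alpha)}\phi_{\alpha^-}(y)$. The result follows from \eqref{eq:err}, \eqref{eq:away} and $|y_{r(\alpha)}|\ge h/2$.
\end{proof}

\subsection{The Effect of a Single Rounding Error}

Now let the fitting stage be exact. Suppose that the only error in the evaluation stage is a relative error $\delta$ in the multiplication by $y_1$ at step $ke_1$. Write $\phi_k=\phi_{ke_1}$ and $g_k=g_{ke_1}$. By \eqref{eq:err}, the output changes by exactly $\delta E_k(y)$, where
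\[
E_k(y)=y_1\phi_{k-1}(y)\,g_k(y).
\]
Let $\mathcal E(p)=\max_{1\le k\le n}\|E_k\|_\Omega$ be the largest such amplification.

\begin{theorem}\label{thm:single}
\begin{enumerate}
\item Consider the total degree space with any $\mu$. Let $v\in\mathbb C^d$ be as in Lemma \ref{lem:ellipse}, and let $0\ne a\in\R^d$. Then
\[
\mathcal E(p_a)\ge\frac{\lambda_*^n-2}{4n},\qquad\lambda_*=\frac{2\,(|a_1v_1|+|a_{>1}\cdot v|)}{w(a)} .
\]
\item If the basis is nested and $S_1=\{(x_1,y_2,\dots,y_d):x,y\in\Omega\}$, then every $p\in\PP$ satisfies
\[
\mathcal E(p)\ge\frac{\|p\|_{S_1}-\|p\|_\Omega}{Cn^7L^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, note that $x_1^{k-1}$ is the first monomial of its degree. The highest-degree part of $\phi_{k-1}$ is therefore $x_1^{k-1}/t_{k-1}$. By Lemma \ref{lem:horner} with $r=1$, $E_k$ has degree at most $n$, with part of degree $n$ equal to $\sum_{j\ge k}y_1^jP_j$. Put $E_0=p_a$ and $E_{n+1}=0$. Lemma \ref{lem:ellipse} and \eqref{eq:test} give
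\[
1+2n\,\mathcal E(p_a)\ge\sum_{k=0}^n\|E_k-E_{k+1}\|_\Omega\ge2^{-n}\sum_{k=0}^n|v_1^kP_k(v)|=\tfrac12\lambda_*^n .
\]

For the second part, put $\Delta=\|p\|_{S_1}-\|p\|_\Omega$. By \eqref{eq:stair} with $r=1$, some $k\ge1$ has $\|g_k\|_\Omega\ge\Delta/(2nL)$. By \eqref{eq:dd}, $\deg g_k\le dn$, so $|g_k|\ge\Delta/(4nL)$ on a cube as in Lemma \ref{lem:markov}. The first edge of this cube contains an interval $J$ of length at least $1/(Cn^2)$ on which $|y_1|\ge1/(Cn^2)$.

By nestedness, the $\phi_j$ are the univariate orthonormal polynomials of the first marginal of $\mu$. The Christoffel--Darboux formula gives
\[
1\le\sum_{j<k}\phi_j^2=H_{ke_1,ke_1}\big(\phi_k'\phi_{k-1}-\phi_{k-1}'\phi_k\big).
\]
Here $H_{ke_1,ke_1}\le1$ and $\|\phi_k\|_J\le L$. Markov's inequality on $J$ yields $1\le Cn^4L\|\phi_{k-1}\|_J$. Multiply the three lower bounds at a point of the cube whose first coordinate maximizes $|\phi_{k-1}|$ on $J$.
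\end{proof}

With $a=e_1+e_2$, the first part gives $\lambda_*=\sqrt2$ on the ball, using $v=e_1+ie_2$. It gives $\lambda_*=2$ on the simplex, using $v=(e_1-e_2)/2$. No assumption on $L$ is needed. The second part shows that one rounding error attains the full rates of Example \ref{ex:rates}. It also attains the full rate for every admissible nested basis in the plane, where $S_1=S$.

\begin{remark}\textbf{(Errors in the Fitting Stage)}
Suppose instead that the same single error occurs during fitting, at a sample point $x$. The computed matrix $\tilde Q$ still has exactly orthogonal columns. Apply \eqref{eq:err} to each row, with the computed matrix $H+O(\delta)$. This shows that $\tilde Q\mathbf c$ consists of the values of a polynomial in $\PP$, plus a spike of height $\delta E_k(x)+O(\delta^2)$ at $x$. Checking orthogonality therefore does not detect the amplification.
\end{remark}

\begin{example}\textbf{(An Analytic Function on the Disk)}\label{ex:analytic}
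Take the total degree space and the uniform measure on the disk. Let $t=(x_1+x_2)/\sqrt2$ and $\sqrt2-1<\rho<1$, and consider
\[
f=\frac1{1-2\rho t+\rho^2}=\sum_{k\ge0}\rho^kU_k(t),
\]
where $U_k$ is the Chebyshev polynomial of the second kind. By Lemma \ref{lem:nested} and rotation invariance, $U_k(t)$ has unit norm and is orthogonal to all polynomials of lower degree. The least-squares approximant $p_n$ is thus the partial sum, and $\|f-p_n\|_\Omega\ge\rho^{n+1}$.

The $p_n$ converge geometrically on the disk, but $p_n(1,1)\ge\rho^n(1+\sqrt2)^n$. By Theorem \ref{thm:single}, and since $\delta$ may have either sign, the worst-case error for large $n$ is at least
\[
\max\big\{\rho^{n+1},\ \epsilon\,\rho^n(1+\sqrt2)^n\,n^{-O(1)}\big\}.
\]
As $\epsilon\to0$, no choice of degree brings the worst-case error below $\epsilon^{\tau+o(1)}$, where $\tau=\log(1/\rho)/\log(1+\sqrt2)<1$. For $\rho=0.8$ we have $\tau\approx0.25$, so asymptotically at most about a quarter of the working digits can be guaranteed.
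\end{example}

\subsection{Related Work on Frame Approximation}

A detailed comparison of V+A with polynomial frame approximation is left open in \cite{ZN}. Frame approximation uses the bounding box basis together with a singular value threshold $\epsilon$. Given enough samples, its $L^2$ error is controlled by
\[
\inf_{p\in\PP}\big(\|f-p\|_\Omega+\epsilon\|p\|_{L^2(\mathrm{box})}\big)
\]
\cite[Thm.~2.2]{AH}. Theorem \ref{thm:nested} shows that, for nested bases on planar convex bodies, the sensitivity of V+A is also governed by a norm on the box. The frame bound, however, may use any polynomial that stays moderate on the box, whereas V+A is charged for the least-squares polynomial itself. Example \ref{ex:analytic} shows that this difference matters.

The same theorem indicates when no amplification occurs. If $f$ is entire and the measures are admissible, the least-squares approximants converge faster than geometrically, and hence stay bounded on $S$. For nested bases, their sensitivity vectors then grow at most like $n^2$. This is consistent with the accuracy observed for entire test functions in \cite{ZN}.

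\section{Alternative Recurrences}\label{sec:other}

In this section $\Omega$ is convex and $\PP$ is the total degree space.

\subsection{Other Choices of Parent}\label{sec:parents}

Any choice of $r(\alpha)$ with $\alpha_{r(\alpha)}>0$ produces the same orthonormal basis and the same $t_\alpha$, but a different $R(y)$. Following parents from $\alpha$ back to $0$ traces a lattice path. Let $s$ be the largest number of straight segments in such a path. Austin et al.\ \cite{Aus} take $r(\alpha)$ to be the \emph{first} nonzero position. For this rule, and for any fixed priority among the coordinates, $s\le d$.

\begin{theorem}\label{thm:parents}
If $\Omega$ is not a parallelotope, there is $\sigma=\sigma(\Omega)>1$ such that $\kappa^s\ge\sigma^n/(C\sqrt N)$ for every choice of parents and every $\mu$.
\end{theorem}

\begin{proof}
We first bound $\kappa$ by leading coefficients. Let $\beta\ne0$ lie on the path of $\alpha$. Expand $[R(y)^{-1}]_{\beta\alpha}$ as a sum over increasing chains from $\beta$ to $\alpha$. Each link of a chain contributes a constant or, if it joins a parent to its child, possibly the corresponding factor $y_r$. Every resulting monomial has exponent $\preceq\alpha-\beta$. Equality requires every link to contribute its factor $y_r$, which forces the chain to be the path. Hence the leading term is $(t_{\beta^-}/t_\alpha)y^{\alpha-\beta}$.

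Apply this to a straight segment from $\nu$ to $\nu+me_r$, with $\beta=\nu+e_r$. Using the chord that defines $\ell_r$, as in the proof of Theorem \ref{thm:total}, we obtain
\[
\kappa\ge(\ell_r/4)^{m-1}\,t_\nu/t_{\nu+me_r}\ge(\ell_r/4)^m\,t_\nu/t_{\nu+me_r}.
\]
Multiplying over the segments and using $\kappa\ge1$ gives
\begin{equation}\label{eq:runs}
\kappa^s\ge t_\alpha^{-1}\prod_r(\ell_r/4)^{\alpha_r}\qquad\text{for all }\alpha\in\I .
\end{equation}

It remains to find a small $t_\alpha$. Apply the Hahn--Banach theorem to the functional $\xi_r$ on the subspace $\xi_1=\dots=\xi_{r-1}=0$, for the norm with unit ball $\Omega-\Omega$. This gives a form $x_r+\sum_{j<r}a_{rj}x_j$ of width $\ell_r$. Rescale it to an affine function $z_r$ that maps $\Omega$ onto $[-1,1]$. The parallelotope $\Pi=\{|z_1|\le1,\dots,|z_d|\le1\}$ then contains $\Omega$. The polynomial $\psi_\alpha=\prod_rT_{\alpha_r}(z_r)$ has leading term $b_\alpha x^\alpha$, with
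\[
b_\alpha\ge2^{-d}\prod_r(4/\ell_r)^{\alpha_r}.
\]
The Gram matrix $W$ of the $\psi_\alpha$ in $L^2(\mu)$ has determinant $\prod_\alpha(b_\alpha t_\alpha)^2$ and trace at most $N$.

Since $\Omega\ne\Pi$, there are a ball $D\subset\Pi$ and an affine function $F$ with $|F|\le1$ on $\Omega$ and $F\ge\rho>1$ on $D$. The extremal property of $T_m$ gives $\|q\|_\Pi\le C^m\|q\|_D$ when $\deg q\le m$. Take $m=\lfloor\theta n\rfloor$, with $\theta=\theta(\Omega)>0$ small. Then every $p=F^{n-m}q$ with $\deg q\le m$ satisfies
\[
\|p\|_\mu\le C^m\|q\|_D\le C^m\rho^{m-n}\|p\|_\Pi\le\rho^{-n/2}\|p\|_\Pi .
\]
Also, $\|p\|_\Pi$ is at most $\sqrt N$ times the Euclidean norm of the coefficients of $p$ in the $\psi_\alpha$. These polynomials $p$ form a space of dimension at least $\theta'N$, for some $\theta'=\theta'(\Omega)>0$. Thus at least $\theta'N$ eigenvalues of $W$ are at most $N\rho^{-n}$, and $\det W\le N^N\rho^{-\theta'nN}$. Some $\alpha$ therefore has $b_\alpha t_\alpha\le\sqrt N\rho^{-\theta'n/2}$. By \eqref{eq:runs}, $\kappa^s\ge2^{-d}/(b_\alpha t_\alpha)$, which completes the proof.
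\end{proof}

\subsection{Recurrences That Use All Coordinates}

The block Stieltjes recurrence \cite[Eq.~(9)]{LN} does not choose a parent. It stacks the $d$ three-term relations and solves them for the next degree in the least-squares sense.

\begin{proposition}\textbf{(Block Recurrence on the Disk)}
For the uniform measure on the disk, the block recurrence can amplify an error made at degree $2b$ by a factor of at least $(6/5)^b$ by degree $4b$. The errors are measured in the Euclidean norm.
\end{proposition}

\begin{proof}
The least-squares solution is equivariant under unitary changes of basis in each degree and unitary mixing of the two relations. We may therefore use multiplication by $z=x_1+ix_2$ and $\bar z$, together with the orthonormal Zernike polynomials \cite{DX}
\[
Z_{j,l}=\sqrt{k+1}\binom kj z^j\bar z^{\,l}+\text{lower-degree terms},\qquad k=j+l .
\]
Modulo lower degrees, $zZ_{j-1,l}=AZ_{j,l}$ and $\bar zZ_{j,l-1}=BZ_{j,l}$, where $(A,B)=(j,l)/\sqrt{k(k+1)}$.

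Add a unit error to the value of the real polynomial $Z_{b,b}$. The resulting error in $Z_{j,l}$ is a polynomial of degree at most $k-2b$ in the evaluation point. Its part of that degree satisfies
\[
\hat e_{j,l}=\frac{Az\,\hat e_{j-1,l}+B\bar z\,\hat e_{j,l-1}}{A^2+B^2}.
\]
Thus $\hat e_{j,l}=0$ for $l<b$, and $\hat e_{3b,b}$ is a multiple of $z^{2b}$ with coefficient at least
\[
\prod_{j=b+1}^{3b}\frac{j(j+b)}{j^2+b^2}.
\]
Each factor is at least $1$, and is at least $6/5$ when $2b\le j\le3b$. This coefficient is a Fourier coefficient of the error on the unit circle, so it bounds the supremum of the error from below.
\end{proof}

The exponential growth is a property of these particular recurrences. Euler's identity for homogeneous polynomials gives a well-conditioned triangular system for the same basis. The integral in the proof is the one in Leibenzon's solution of Gleason's problem \cite[Sec.~6.6]{Rud}.

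\begin{proposition}\label{prop:euler}
Let $D(y)$ be the matrix, in the orthonormal basis, of the map $q\mapsto(x-y)\cdot\nabla q+\langle q,1\rangle_\mu$. Then $D(y)$ is upper triangular and affine in $y$, and $(\phi_\alpha(y))_\alpha\,D(y)=(1,0,\dots,0)$. For all $y\in\Omega$, $\|D(y)^{-1}\|_2\le(1+2n^2)L$.
\end{proposition}

\begin{proof}
The map fixes $\phi_0$ and sends every other $\phi_\alpha$ to $|\alpha|\phi_\alpha$ plus terms of lower degree. Evaluating the images at $x=y$ gives the linear system. If $q$ is mapped to $p$, then $\langle q,1\rangle_\mu=p(y)$ and
\[
q(x)-q(y)=\int_0^1\frac{p(y+t(x-y))-p(y)}{t}\,dt .
\]
By convexity and Markov's inequality, the integrand has modulus at most $2n^2\|p\|_\Omega$ for $x\in\Omega$. Hence $\|q\|_\mu\le|p(y)|+\|q-q(y)\|_\mu\le(1+2n^2)L\|p\|_\mu$.
\end{proof}

\section{Conclusions and Future Works}

We have shown that multivariate V+A, in its standard orderings, moves exponential ill-conditioning from the least-squares matrix into the evaluation recurrence on every convex body except an axis-parallel box. No choice of sample points or weights prevents this. For nested bases, the sensitivity of an individual polynomial is determined by its size on the staircase hull, up to factors polynomial in $n$ and $L$.

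Several questions remain. For total degree bases that are not nested, we have lower bounds but not the exact rate, and we have no upper bound even on a box. Theorem \ref{thm:parents} does not exclude polynomial conditioning for parent rules whose paths turn at least on the order of $n/\log n$ times. Proposition \ref{prop:euler} assumes that the matrices $D(y)$ are given, and we have not analyzed their computation. Finally, our rounding error bounds are worst-case statements, and we report no numerical experiments. Example \ref{ex:analytic} is a natural test of how closely typical errors follow them.

\begin{thebibliography}{99}\small
\bibitem{AH} B.~Adcock and D.~Huybrechs, Approximating smooth, multivariate functions on irregular domains, arXiv:1802.00602.
\bibitem{Aus} A.~P. Austin, M.~Krishnamoorthy, S.~Leyffer, S.~Mrenna, J.~M\"uller and H.~Schulz, Multivariate rational approximation, arXiv:1912.02272.
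\bibitem{BPS} R.~Barrio, J.~M. Pe\~na and T.~Sauer, Three term recurrence for the evaluation of multivariate orthogonal polynomials, \emph{J. Approx. Theory} 162 (2010).
\bibitem{Beck} B.~Beckermann, The condition number of real Vandermonde, Krylov and positive definite Hankel matrices, \emph{Numer. Math.} 85 (2000), 553--577.
\bibitem{BNT} P.~D. Brubeck, Y.~Nakatsukasa and L.~N. Trefethen, Vandermonde with Arnoldi, \emph{SIAM Rev.} 63 (2021), 405--415.
\bibitem{BLM} D.~Burns, N.~Levenberg and S.~Ma'u, Pluripotential theory for convex bodies in $\R^N$, \emph{Math. Z.} 250 (2005).
\bibitem{CT} T.~Chen and T.~Trogdon, Stability of the Lanczos algorithm on matrices with regular spectral distributions, arXiv:2302.14842.
\bibitem{DX} C.~F. Dunkl and Y.~Xu, \emph{Orthogonal Polynomials of Several Variables}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Gau} W.~Gautschi, The condition of polynomials in power form, \emph{Math. Comp.} 33 (1979).
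\bibitem{Hig} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
\bibitem{Hok} J.~M. Hokanson, Multivariate rational approximation using a stabilized Sanathanan--Koerner iteration, arXiv:2009.10803.
\bibitem{LN} Z.~Liu and A.~Narayan, A Stieltjes algorithm for generating multivariate orthogonal polynomials, arXiv:2202.04843.
\bibitem{NT} V.~Noferini and A.~Townsend, Numerical instability of resultant methods for multidimensional rootfinding, arXiv:1507.00272.
\bibitem{Rud} W.~Rudin, \emph{Function Theory in the Unit Ball of $\mathbb C^n$}, Springer, 1980.
\bibitem{SU} R.~Shah and J.~Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135.
\bibitem{Zah} V.~P. Zaharjuta, Transfinite diameter, Chebyshev constants, and capacity for compacta in $\mathbb C^n$, \emph{Math. USSR-Sb.} 25 (1975).
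\bibitem{ZSL} L.-H. Zhang, Y.~Su and R.-C. Li, Accurate polynomial fitting and evaluation via Arnoldi, \emph{Numer. Algebra Control Optim.} 14 (2024).
\bibitem{ZZYW} L.-H. Zhang, Y.-N. Zhang, L.~Yang and Y.~Wu, Multivariate confluent Vandermonde with G-Arnoldi and applications, arXiv:2404.09266.
\bibitem{ZN} W.~Zhu and Y.~Nakatsukasa, Convergence and near-optimal sampling for multivariate function approximations in irregular domains via Vandermonde with Arnoldi, arXiv:2301.12241.
\end{thebibliography}

\end{document}
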